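# A self-adaptive sliding hybrid steepest descent algorithm for strongly monotone variational inequalities over fixed point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive mapping with a fixed point on a real Hilbert space, and let $F$ be $\eta$-strongly monotone, continuous and bounded on bounded sets. We give an algorithm for $\mathrm{VI}(Fix(T),F)$ that needs no constant of $F$ and returns a point with fixed point residual at most $\varepsilon$ and dual gap at most $\delta^2/(4\eta)$. Its outputs converge strongly to the solution as $\varepsilon,\delta\to0$. If $F$ is $\nu$-Hölder continuous on bounded sets and $\delta$ is small, the number of evaluations of $F$ is bounded independently of $\varepsilon$: it is $O(\ln(1/\delta))$ for $\nu=1$ and $O(\delta^{-2(1-\nu)/(1+\nu)})$ for $0<\nu<1$. If also $\varepsilon\le\delta^2$, the number of evaluations of $T$ is $O(\varepsilon^{-1}\ln(1/\delta))$. Under these conditions, both orders are optimal among deterministic methods in infinite dimension, and the leading constant for $T$ can be brought arbitrarily close to the optimal one.

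**Keywords.** Variational inequality; Hybrid steepest descent algorithm; Self-adaptive algorithm; Hölder continuous operator; Evaluation complexity.

**AMS Subject Classification:** 47J20, 47H09, 65K15, 90C60.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, let $T:\mathscr H\to\mathscr H$ be nonexpansive with $Fix(T)\neq\emptyset$, and let $F:\mathscr H\to\mathscr H$ be $\eta$-strongly monotone. We seek $x^*\in Fix(T)$ with
$$\langle Fx^*,p-x^*\rangle\ge0,\quad\forall p\in Fix(T).\tag{1.1}$$
An approximate solution $x$ is measured by its residual $\|x-Tx\|$ and its dual gap
$$G(x)=\sup_{p\in Fix(T)}\langle Fp,x-p\rangle .$$

The hybrid steepest descent method of Deutsch and Yamada [1, 2] solves (1.1) without projecting onto $Fix(T)$. He and Xu [3] treated boundedly Lipschitz operators with known constants. He, Liu and Qin [4] then proved strong convergence for a self-adaptive version that needs none of these constants. For weighted averages of the iterates they bounded the gap, restricted to bounded sets, by $O(n^{-(1-b)})$, where $1/2<b<1$. They gave no rate for the residual.

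Faster rates are known for related methods. Sabach and Shtern [5] obtained an $O(1/n)$ residual for a viscosity iteration, without a gap estimate. For bilevel variational inequalities with a Lipschitz, strongly monotone upper level and known constants, Samadi and Yousefian [6] obtained ergodic gaps of order $1/n$ at the lower level and of any polynomial order at the upper level, up to logarithms. Boţ, Chenchene, Csetnek and Hulett [7] obtained a last-iterate residual $O(n^{-b})$ and an ergodic gap $O(n^{-(1-b)})$ for a monotone upper level, under summability and boundedness conditions. These methods evaluate both operators at every iteration.

Sliding methods, introduced by Lan [8], keep one operator fixed while working on another. A parameter-free method that separates the evaluations for smooth functional constraints is given in [9]. For Lipschitz $F$ with known constants, the extragradient sliding method of Kovalev et al. [10] can be applied to the Tikhonov equation $Fz+t(z-Tz)=0$. It approximates $z$ with evaluation counts of the same orders as ours, but its inner solves cost a constant factor in evaluations of $T$.

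The purpose of this paper is to improve [4, Theorem 3.2 and Corollary 3.4] by a different algorithm, which again needs no constant of $F$. It returns $x$ with
$$\|x-Tx\|\le\varepsilon,\qquad G(x)\le\frac{\delta^2}{4\eta}.\tag{1.2}$$

- Strong convergence requires only that the strongly monotone operator $F$ be continuous and bounded on bounded sets (Theorem 3.5).
- Under the hypotheses of [4], residual and gap are both at most $O(\ln n/n)$ after $n$ evaluations of $T$ and only $O(\ln^2n)$ evaluations of $F$ (Corollary 3.7).
- For boundedly Hölder $F$, small $\delta$ and $\varepsilon\le\delta^2$, one run uses the optimal order of evaluations of $F$ and at most $1+O(\theta)$ times the optimal number of evaluations of $T$. Here $\theta$ is a parameter of the algorithm, on which the constant in the first count depends. Optimality refers to the worst case over deterministic methods in infinite dimension (Theorems 3.6 and 3.8).

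Besides sliding, we borrow Tseng's correction step [11], Nesterov's backtracking with a tolerance [12], recursive regularization with a guessed modulus [13, 14], and the residual estimate for Halpern's iteration [15, 16]. The main new ingredients are an averaging rule that makes sliding almost free in evaluations of $T$ (Lemma 3.4) and the lower bound for the dual gap in Theorem 3.8(i).

Section 2 collects the tools. Section 3 contains the algorithm, its convergence analysis and the lower bounds.

## 2. Preliminaries

We write $B(x,r)$ for a closed ball and put $A=I-T$, which is monotone. The standard basis of $\ell^2$ is $e_1,e_2,\dots$, and $E_k=\mathrm{span}\{e_1,\dots,e_k\}$, with $E_0=\{0\}$.

**Definition 2.1.** An operator $F:\mathscr H\to\mathscr H$ is called

(i) *$\eta$-strongly monotone*, where $\eta>0$, if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$;

(ii) *boundedly $\nu$-Hölder*, where $0<\nu\le1$, if on each bounded set there is $L$ with $\|Fx-Fy\|\le L\|x-y\|^\nu$. For $\nu=1$ this is bounded Lipschitz continuity.

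**Lemma 2.2.** [17, Chapter III] *The variational inequality for a continuous, strongly monotone operator on $\mathscr H$ over a nonempty closed convex set has exactly one solution. In particular, such an operator has exactly one zero.*

**Lemma 2.3.** [18] *If $T$ is nonexpansive, $y_n\rightharpoonup y$ and $\|y_n-Ty_n\|\to0$, then $y\in Fix(T)$.*

**Lemma 2.4.** (Kirszbraun–Valentine [19]) *A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.*

The next estimate comes from [15, 16]. We include the proof because our mapping may have no fixed point.

**Lemma 2.5.** *Let $N$ be nonexpansive, $v_0=c$ and $v_k=(c+kNv_{k-1})/(k+1)$. Then $\|v_k-Nv_k\|\le2\|v_k-c\|/k$ for $k\ge1$.*

*Proof.* Put $a_k=v_k-Nv_k$. Nonexpansiveness gives $\|a_k-a_{k-1}\|^2\le2\langle a_k-a_{k-1},v_k-v_{k-1}\rangle$. Multiply by $k(k+1)$ and use
$$k(v_k-v_{k-1})=c-v_k-ka_{k-1},\qquad (k+1)(v_k-v_{k-1})=c-v_{k-1}-ka_{k-1}$$
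in the inner products with $a_k$ and $a_{k-1}$, respectively. This shows that
$$k(k+1)\|a_k\|^2+2(k+1)\langle a_k,v_k-c\rangle$$
is nonincreasing. It vanishes at $k=0$, and the Cauchy–Schwarz inequality finishes the proof. □

A *deterministic method* chooses each evaluation point, and its output, as a function of the values already received. The following is the resisting oracle argument of Nemirovski and Yudin [20].

**Lemma 2.6.** *Let $\dim\mathscr H=\infty$, and let $V:\ell^2\to\ell^2$ satisfy $V(E_k)\subset E_{k+1}$ for $k<n$. For every deterministic method making at most $n$ evaluations, there is a linear isometry $U:\ell^2\to\mathscr H$ such that its output $x$ on the mapping $UVU^*$ satisfies $U^*x\in E_n$.*

*Proof.* At the $k$th evaluation point $y_k$, choose a unit vector $f_k$ orthogonal to $y_1,\dots,y_k,f_1,\dots,f_{k-1}$. Put $\xi_k=\sum_{j<k}\langle y_k,f_j\rangle e_j$ and answer $\sum_{j\le k}(V\xi_k)_jf_j$. When the method stops, extend $(f_j)$ to an infinite orthonormal sequence by vectors orthogonal to all evaluation points and to $x$. Set $Ue_j=f_j$. Then $U^*y_k=\xi_k$, so all answers agree with $UVU^*$, and $U^*x\in E_n$. □

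## 3. Main results

Throughout this section, $T$ is nonexpansive with $Fix(T)\ne\emptyset$, and $F$ is $\eta$-strongly monotone, continuous and bounded on bounded sets. By Lemma 2.2, (1.1) has a unique solution $x^*$, and $F+tA$ has a unique zero $z(t)$ for each $t>0$. Since $A$ is monotone and $F$ is strongly monotone,
$$z(t)\in\Omega:=\{y:\langle Fy,y-x^*\rangle\le0\}\subset B(x^*,\|Fx^*\|/\eta).\tag{3.1}$$

Fix $\theta\in(0,1/36]$. As in [4], we start from two points $x_0\ne x_1$, and we put
$$\alpha_0=\frac{\|Fx_1-Fx_0\|}{\theta\|x_1-x_0\|}\ge\frac\eta\theta .$$
For $t,\gamma>0$ and $g\in\mathscr H$, define
$$m=\lceil\gamma t\rceil,\qquad h=\gamma/m,\qquad Nu=u-h(tAu+g).\tag{3.2}$$
Since $ht\le1$, the mapping $N$ is nonexpansive. It is a hybrid steepest descent step with the direction $g$ held fixed. The algorithm uses two procedures, and in the first the value of $t$ is supplied by the second.

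**Procedure 3.1.** $\mathsf D(\Phi,x,\alpha,r)$

*Step 1:* Set $\gamma=\theta^2/\alpha$.

*Step 2 (a trial):* Take $g=\Phi x$ in (3.2) and compute $u_k=N^kx$ for $0\le k\le m$. Let $w_0=\theta$, $w_k=\theta/m$ for $0<k<m$, and $w_m=1-2\theta+\theta/m$. With $\pi_k=w_k+\dots+w_m$, set
$$\bar u=\sum_{k=0}^mw_ku_k,\qquad\bar\gamma=h\sum_{k=1}^m\pi_k,\qquad y=\frac h{\bar\gamma}\sum_{k=1}^m\pi_ku_k .$$

*Step 3:* If
$$\gamma\|\Phi y-\Phi x\|\le\theta^2\max\{\|y-x\|,\ r\sqrt{\alpha\gamma}\},\tag{3.3}$$
accept the trial and replace $x$ by $x^+=\bar u-\bar\gamma(\Phi y-\Phi x)$. Otherwise halve $\gamma$. Return $x$ if the accepted values of $\gamma$ sum to at least $(1+36\theta)/\alpha$. If not, go to Step 2.

**Procedure 3.2.** $\mathsf S(t,\tau)$, for $t>0$ and $0<\tau<1$

Put $n=\lceil\theta(1+\theta)\ln(1/\tau)\rceil$, $\alpha_k=\alpha_0(1+\theta)^{-k}$ and $r_k=\tau/(300\alpha_k)$. Start with $x=x_0$ and $k=0$.

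*Step 1:* For $i=n-1,\dots,1,0$, replace $x$ by $\mathsf D(F,x,\alpha_k,2^ir_k)$.

*Step 2:* Set $\Phi_0=F$ and $c_0=x$. For $i=1,2,\dots$, put $\mu_i=2^i\alpha_k$ and
$$\Phi_iu=\Phi_{i-1}u+\mu_i(u-c_{i-1}),\qquad c_i=\mathsf D(\Phi_i,c_{i-1},\mu_i,2^{-i}i^{-2}r_k).$$
Take $\gamma=1/\mu_i$ and $g=\Phi_ic_i$ in (3.2), and let $p_i$ be the point $v_m$ of Lemma 2.5 with $c=c_i$. Leave this step at the first $i$ with $\|\Phi_ip_i+tAp_i\|\le\tau/4$.

*Step 3:* If $\|Fp_i+tAp_i\|\le\tau$, return $p_i$. Otherwise keep $x$, increase $k$ by one and go to Step 1.

**Algorithm 3.3.** (The self-adaptive sliding hybrid steepest descent algorithm)

*Step 1:* Choose $\varepsilon>0$ and $0<\delta\le1/\mathrm e$. Set $\ell=\ln(1/\delta)$, $\sigma=\mathrm e^{-\sqrt\ell}$ and $t=1/(\ell\varepsilon)$.

*Step 2:* Compute $x'=\mathsf S(t,\sigma)$. If $\|Ax'\|>(1-\theta)\varepsilon$, go to Step 4.

*Step 3:* Compute $x=\mathsf S(t,\delta)$. If $\|Ax\|\le\varepsilon$, stop and output $x$.

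*Step 4:* Replace $t$ by $(1+\theta)t$ and go to Step 2.

We begin with the basic estimate for Procedure 3.1.

**Lemma 3.4.** *Let $\Phi$ be continuous and $a$-strongly monotone, with $0<a\le\alpha$. Let $z$ be the zero of $\Phi+tA$, let $r>0$, and put $\varrho=\|x-z\|+r$. Suppose that, for some $L>0$ and $\nu\in[0,1]$,*
$$\|\Phi u-\Phi v\|\le L\|u-v\|^\nu+2\alpha\|u-v\|\quad\text{for distinct }u,v\in B(z,2\varrho).$$
*Put $H(\alpha,r)=(Lr^{\nu-1}/\alpha)^{2/(1+\nu)}$. Then $\mathsf D(\Phi,x,\alpha,r)$ makes at most $32\theta^{-4}(1+H(\alpha,r))$ trials, their values of $\gamma$ sum to at most $(1+37\theta)/\alpha$, and*
$$\|\mathsf D(\Phi,x,\alpha,r)-z\|\le\mathrm e^{-a/\alpha}\|x-z\|+r.\tag{3.4}$$

*Proof.* Consider a trial from the current point $x$, and put $b=\Phi x-\Phi z$. Since $Nz=z-hb$,
$$\|Nu-z+hb\|\le\|u-z\|,\quad\forall u\in\mathscr H.\tag{3.5}$$
Hence $\|u_k-z\|\le\|x-z\|+\gamma\|b\|$. Squaring (3.5) and summing also gives
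$$\|u_k-z\|^2+2h\sum_{i=1}^k\langle b,u_i-z\rangle\le\|x-z\|^2 .$$
Average these inequalities with the weights $w_k$:
$$\|\bar u-z\|^2+\sum_{k=0}^mw_k\|u_k-\bar u\|^2+2\bar\gamma\langle b,y-z\rangle\le\|x-z\|^2.\tag{3.6}$$
We have $1-2\theta\le\pi_k\le1$. Thus $(1-2\theta)\gamma\le\bar\gamma\le\gamma$, and convexity gives $\|y-\bar u\|^2\le\frac2m\sum_{k=1}^m\|u_k-\bar u\|^2$. With $s=\|x-\bar u\|+\|y-\bar u\|$, the sum in (3.6) is therefore at least
$$\theta\|x-\bar u\|^2+\tfrac\theta2\|y-\bar u\|^2\ge\tfrac\theta4s^2 .$$

Suppose that the trial is accepted, and put $d=\bar\gamma(\Phi y-\Phi x)$. By (3.3) and $\|y-x\|\le s$,
$$2s\|d\|+\|d\|^2\le3\theta^2(s^2+\alpha\gamma r^2).$$
Expanding $\|\bar u-d-z\|^2$ and using (3.6), we get
$$\begin{aligned}\|x^+-z\|^2&\le\|x-z\|^2-2\bar\gamma\langle\Phi y-\Phi z,y-z\rangle-\tfrac\theta4s^2+2s\|d\|+\|d\|^2\\&\le\|x-z\|^2-2\bar\gamma a\|y-z\|^2-\tfrac\theta8\|x-y\|^2+3\theta^2\alpha\gamma r^2 .\end{aligned}$$
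The Cauchy–Schwarz inequality and $\bar\gamma a\le\theta^2$ give
$$2\bar\gamma a\|y-z\|^2+\tfrac\theta8\|x-y\|^2\ge\frac{2\bar\gamma a}{1+16\bar\gamma a/\theta}\|x-z\|^2\ge2(1-18\theta)\gamma a\|x-z\|^2 .$$
Consequently,
$$\|x^+-z\|^2\le\mathrm e^{-2(1-18\theta)\gamma a}\|x-z\|^2+3\theta^2\alpha\gamma r^2.\tag{3.7}$$

The accepted values of $\gamma$ sum to at most $(1+36\theta+\theta^2)/\alpha\le3/\alpha$, and the rejected values to at most $2\theta^2/\alpha$. This proves the bound on their total. By (3.7), every current point lies in $B(z,\varrho)$. Since $(1-18\theta)(1+36\theta)\ge1$, (3.7) also gives (3.4) at termination.

It remains to count the trials. Write $H=H(\alpha,r)$ and suppose that $\alpha\gamma\le\omega:=\theta^4/(4(1+H))$. Then
$$\gamma\big(L(r\sqrt{\alpha\gamma})^{\nu-1}+2\alpha\big)=(\alpha\gamma H)^{(1+\nu)/2}+2\alpha\gamma\le\theta^2,$$
so (3.3) holds for every pair of points of $B(z,2\varrho)$. For the pair $x,z$ it gives $\gamma\|b\|\le\varrho$. Hence all $u_k$, and therefore $y$, lie in that ball, and the trial is accepted. Thus $\alpha\gamma\ge\omega/2$ throughout. There are at most $6/\omega$ accepted trials and at most $2/\omega$ rejected ones. □

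**Theorem 3.5.** *Algorithm 3.3 stops after finitely many evaluations. Its output $x$ satisfies (1.2) and*
$$\langle Fx,x-p\rangle\le\delta\|x-p\|,\quad\forall p\in Fix(T).\tag{3.8}$$
*For any tolerances $\varepsilon_j\to0$ and $\delta_j\to0$, the outputs converge strongly to $x^*$.*

*Proof.* The operator $\Phi_i-F$ is affine with slope $\bar\mu_i=\mu_1+\dots+\mu_i\in[\mu_i,2\mu_i]$. Since $F$ is bounded on bounded sets, Lemma 3.4 applies with $\nu=0$ to every call of $\mathsf D$.

First we show that Step 2 of Procedure 3.2 is finite. Let $z_i$ be the zero of $\Phi_i+tA$, so that $z_0=z(t)$, and put $d_i=\|c_i-z_i\|$. Monotonicity of $\Phi_{i-1}+tA$ gives $\langle c_{i-1}-z_i,z_i-z_{i-1}\rangle\ge0$. Hence
$$\|c_{i-1}-z_i\|\le d_{i-1},\qquad\|z_i-z_{i-1}\|\le d_{i-1}.\tag{3.9}$$
By (3.4), $d_i\le d_{i-1}/\mathrm e+2^{-i}i^{-2}r_k$. Therefore
$$\sum_{i\ge0}d_i\le2(d_0+r_k),\qquad\sum_{i\ge0}2^id_i\le4(d_0+2r_k),\qquad2^id_i\le(2/\mathrm e)^id_0+2r_k.\tag{3.10}$$
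Induction along the Halpern iterates, using (3.5), gives $\|p_i-z_i\|\le d_i+\|\Phi_ic_i-\Phi_iz_i\|/\mu_i$. Thus
$$\|p_i-c_i\|\le4d_i+\|Fc_i-Fz_i\|/\mu_i.\tag{3.11}$$
Lemma 2.5 gives $\|\Phi_ic_i+tAp_i\|\le2\mu_i\|p_i-c_i\|$, and so
$$\|\Phi_ip_i+tAp_i\|\le16\mu_id_i+4\|Fc_i-Fz_i\|+\|Fp_i-Fc_i\|.\tag{3.12}$$
If Step 2 were infinite, (3.9)–(3.11) would show that $z_i,c_i,p_i$ have a common limit and that $\mu_id_i\to0$. By continuity of $F$, the right side of (3.12) would tend to zero, a contradiction.

Next we show that Procedure 3.2 stops. Let $\rho_k$ be the value of $\|x-z(t)\|$ after Step 1 of round $k$, so that $d_0=\rho_k$. By (3.9) and (3.10),
$$\|(\Phi_i-F)z_i\|\le\sum_{j=1}^i\mu_j\sum_{l=j}^id_{l-1}\le16\alpha_k(\rho_k+2r_k).$$
On leaving Step 2, strong monotonicity gives $\bar\mu_i\|p_i-z_i\|\le\tau/4$. It follows that
$$\|Fp_i+tAp_i\|\le\tau/2+16\alpha_k(\rho_k+2r_k).$$
In particular,
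$$\text{the procedure stops in round }k\text{ if }\rho_k\le7r_k.\tag{3.13}$$
Once $\alpha_k\le\eta$, (3.4) yields
$$\rho_k\le\mathrm e^{-n}\rho_{k-1}+r_k\sum_{i\ge0}(2/\mathrm e)^i\le\mathrm e^{-n}\rho_{k-1}+4r_k.\tag{3.14}$$
Since $r_k$ increases, an infinite run would satisfy $\limsup\rho_k/r_k\le4/(1-\mathrm e^{-1})<7$. This contradicts (3.13).

Every output of $\mathsf S(t,\tau)$ lies within $\tau/\eta$ of $z(t)$. By (3.1), these outputs form a bounded set, so their residuals are $O(1/t)$. Both tests of Algorithm 3.3 therefore succeed for large $t$, and the algorithm stops.

Its output satisfies $\|Fx+tAx\|\le\delta$. Since $\langle Ax,x-p\rangle\ge0$ for $p\in Fix(T)$, this gives (3.8). Then
$$\langle Fp,x-p\rangle\le\delta\|x-p\|-\eta\|x-p\|^2\le\delta^2/(4\eta),$$
which proves (1.2).

Finally, let $y_j$ be the output for $(\varepsilon_j,\delta_j)$. By (3.8),
$$\eta\|y_j-x^*\|^2\le\delta_j\|y_j-x^*\|+\langle Fx^*,x^*-y_j\rangle .$$
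Thus $(y_j)$ is bounded. Its weak cluster points lie in $Fix(T)$ by Lemma 2.3, so (1.1) gives $\limsup_j\langle Fx^*,x^*-y_j\rangle\le0$. Hence $y_j\to x^*$. □

We turn to the number of evaluations. Fix $\eta,L,M>0$, $\nu\in(0,1]$ and $R\ge\max\{M/\eta,\|x_1-x_0\|\}$. Let $\mathcal P$ be the class of problems that satisfy the standing assumptions and
$$\|x_0-x^*\|\le R,\qquad\sup_{y\in\Omega}\|Fy\|\le M,\qquad\|Fu-Fv\|\le L\|u-v\|^\nu\ \text{ on }B(x^*,10R).$$
By (3.1), every problem with boundedly $\nu$-Hölder $F$ belongs to such a class. Put
$$Q(\delta)=\begin{cases}\dfrac L\eta\ln\dfrac1\delta,&\nu=1,\\[2mm]\left(\dfrac{L}{\eta^\nu\delta^{1-\nu}}\right)^{2/(1+\nu)},&0<\nu<1.\end{cases}$$

**Theorem 3.6.** *There are $C$, depending only on $\theta,\nu$, and $\delta_0>0$, depending only on $\theta,\nu,\eta,L,M,R$ and $\|x_1-x_0\|$, with the following property. For every problem in $\mathcal P$, every $\varepsilon>0$ and every $\delta\in(0,\delta_0]$, the numbers $N_F$ and $N_T$ of evaluations of $F$ and $T$ in Algorithm 3.3 satisfy*
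$$N_F\le C\,Q(\delta),\qquad N_T\le(1+60\theta)\frac{M}{\eta\varepsilon}\ln\frac1\delta+2N_F .$$

*Proof.* Constants denoted by $C$ depend only on $\theta,\nu$. The $O$- and $o$-terms may depend on the same quantities as $\delta_0$, but not on $t$ or $\varepsilon$. We first study $\mathsf S(t,\tau)$ as $\tau\to0$, writing $\lambda=\ln(1/\tau)$.

*The number of rounds.* Let $\bar k$ be the first index with $\alpha_{\bar k}\le\eta$. Then $\alpha_{\bar k}>\eta/(1+\theta)$. Since $\alpha_0\le L\|x_1-x_0\|^{\nu-1}/\theta$, we have $\bar k=O(1)$, and $\bar k+1\le CL/\eta$ when $\nu=1$. Moreover,
$$\sum_{k<\bar k}\frac1{\alpha_k}=\frac1\theta\Big(\frac1{\alpha_{\bar k}}-\frac1{\alpha_0}\Big)\ge\frac{1-\theta}{\theta\eta},\qquad\sum_{k\le\bar k}\frac1{\alpha_k}\le\frac{(1+\theta)^2}{\theta\eta}.\tag{3.15}$$
Suppose that round $\bar k$ is reached. Apply (3.4) with $a=\eta$ in the earlier rounds and with $a=\alpha_{\bar k}$ in round $\bar k$. By (3.15), the product of the contraction factors is at most $\mathrm e^{-n/\theta}\le\tau^{1+\theta}$. Since $\|x_0-z(t)\|\le2R$ and $\sum_{k<\bar k}r_k\le r_{\bar k}/\theta$,
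$$\rho_{\bar k}\le2R\tau^{1+\theta}+(2/\mathrm e)^n\,r_{\bar k}/\theta+4r_{\bar k}=(4+o(1))r_{\bar k}.$$
By (3.13), for small $\tau$ the procedure stops no later than round $\bar k$.

*Localization.* The parameters $2^ir_k$ used in Step 1 sum to $O(2^n\tau)=o(1)$. Hence $\|x-z(t)\|\le2R+o(1)$ throughout Step 1. In Step 2, (3.9) and (3.10) give $d_i\le2R+o(1)$ and $\|z_i-x^*\|\le5R+o(1)$. All balls required by Lemma 3.4 therefore lie in $B(x^*,10R)$, and the lemma applies with the constants $L,\nu$ of $\mathcal P$.

*The length of Step 2.* By (3.10) and (3.11), $d_i$ and $\|p_i-c_i\|$ are $O(2^{-i})$. So $p_i\in B(x^*,10R)$ once $i$ exceeds a constant. For such $i$, the right side of (3.12) is at most
$$\tau/8+O\big((2/\mathrm e)^i+2^{-\nu i}\big).$$
For small $\tau$, Step 2 therefore ends with $i\le\lceil4\lambda/\nu\rceil$.

*Evaluations of $F$ in $\mathsf S$.* Each trial and each Halpern run uses at most two evaluations of $F$. Put
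$$H_k=H(\alpha_k,r_k)=\big(L\alpha_k^{-\nu}(\tau/300)^{\nu-1}\big)^{2/(1+\nu)}.$$
In round $k$, the values of $H$ in Steps 1 and 2 are, respectively,
$$H_k\,2^{-2i(1-\nu)/(1+\nu)}\qquad\text{and}\qquad H_k\big(2^{-i\nu}i^{2(1-\nu)}\big)^{2/(1+\nu)}.$$
The second sequence is summable, and so is the first when $\nu<1$. By Lemma 3.4, round $k$ uses at most $C(\lambda+H_k)$ evaluations if $\nu<1$, and at most $C\lambda(1+H_k)$ if $\nu=1$. The numbers $H_k$ grow geometrically. Together with the bounds on $\bar k$ and $\alpha_{\bar k}$, this shows that $\mathsf S(t,\tau)$ uses at most $CQ(\tau)$ evaluations of $F$ for small $\tau$.

*Evaluations of $T$ in $\mathsf S$.* A trial or Halpern run with parameter $\gamma$, including its test, uses at most $\gamma t+2$ evaluations of $T$ and at least one of $F$. The values of $\gamma$ in Step 2 of round $k$ sum to at most $4/\alpha_k$. By Lemma 3.4 and (3.15), the number of evaluations of $T$ exceeds twice the number of evaluations of $F$ by at most
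$$t\sum_{k\le\bar k}\frac{(1+37\theta)n+4}{\alpha_k}\le t\Big((1+37\theta)(1+\theta)^3\frac\lambda\eta+O(1)\Big).\tag{3.16}$$

*The search for $t$.* Let $x$ be an output of $\mathsf S$ within Algorithm 3.3. Since $\delta\le\sigma$, we have $\|x-z(t)\|\le\sigma/\eta$. Since $t\ge1/(\ell\varepsilon)$, for small $\delta$ we obtain
$$\|Ax-Az(t)\|\le\frac{\sigma+L(\sigma/\eta)^\nu}{t}\le\frac{\theta\varepsilon}2 .$$
Thus Step 3 of the algorithm succeeds the first time it is entered. Also $\|Az(t)\|\le M/t$ by (3.1), so Step 3 is entered at the latest when $t\ge M/((1-2\theta)\varepsilon)$. Consequently, for small $\delta$,
$$t\le\frac{(1+\theta)M}{(1-2\theta)\varepsilon}$$
throughout the run.

There are therefore $O(\ln\ell)$ calls with tolerance $\sigma$, and their values of $t$ sum to $O(1/\varepsilon)$. They use $O(Q(\sigma)\ln\ell)=o(Q(\delta))$ evaluations of $F$, and their terms (3.16) sum to $O(\sqrt\ell/\varepsilon)$. There is one call with tolerance $\delta$. Since $(1+37\theta)(1+\theta)^4/(1-2\theta)\le1+52\theta$, both assertions follow. □

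Running the algorithm with decreasing tolerances gives a single strongly convergent sequence.

**Corollary 3.7.** *Run Algorithm 3.3 successively with $\varepsilon=2^{-j}$ and $\delta=2^{-j/2}$, for $j=3,4,\dots$. Let $\hat x_n$ be the latest output available after $n$ evaluations of $T$. Then $\hat x_n\to x^*$ strongly. If $F$ is boundedly $\nu$-Hölder, then*
$$\max\{\|\hat x_n-T\hat x_n\|,\ G(\hat x_n)\}=O\Big(\frac{\ln n}n\Big),$$
*and the number of evaluations of $F$ made by that time is $O(\ln^2n)$ for $\nu=1$ and $O(n^{(1-\nu)/(1+\nu)})$ for $\nu<1$.*

*Proof.* Convergence follows from Theorem 3.5. In the Hölder case, run $j$ uses $O(j2^j)$ evaluations of $T$ by Theorem 3.6. It also uses at least $\theta2^j/\alpha_0$ of them, because $\mathsf S(t,\delta)$ begins with at least $\theta\ell$ calls of $\mathsf D$, each costing at least $t/\alpha_0$.

If $\hat x_n$ comes from run $j$, it follows that $2^j=O(n)$ and $n=O(j2^j)$. Hence $2^{-j}=O(\ln n/n)$, and (1.2) gives the rate. Summing $Q(2^{-i/2})$ over $i\le j+1$ gives the count for $F$. □

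It remains to prove the lower bounds. Strong monotonicity forces $L\ge\eta(20R)^{1-\nu}$ whenever $\mathcal P$ is nonempty. We require this inequality with a factor $8$.

**Theorem 3.8.** *Let $\dim\mathscr H=\infty$ and $L\ge8\eta(20R)^{1-\nu}$. Suppose that a deterministic method, which may know the constants of $\mathcal P$, returns a point satisfying (1.2) for every problem in $\mathcal P$.*

(i) *If it makes at most $n$ evaluations of $T$, then, even if $F$ is given explicitly,*
$$n\ge\frac M{2\eta\varepsilon}\ln\frac{M^2}{\eta M\varepsilon+\delta^2/4}-1 .$$

(ii) *If it makes at most $n$ evaluations of $F$, and $\delta$ is small in terms of $\eta R$, then $n\ge Q(\delta)/1024$, even if $T$ is given explicitly.*

The shift operator used for (i) is familiar from the residual lower bound of Park and Ryu [21]. For $\nu=1$, the order in (ii) is known; see [22].

*Proof.* Translate so that $x_0=0$.

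(i) Take $F=\eta I$. Then $\Omega$ is the ball with diameter $[0,x^*]$, so the problem belongs to $\mathcal P$ whenever $T$ has a fixed point of norm at most $M/\eta$. Rescale so that $\eta=M=1$. The residual tolerance becomes $\eta\varepsilon/M$, which we again call $\varepsilon$, and the gap tolerance becomes $\Delta=\delta^2/(4M^2)$. Put $q=1/(1+\varepsilon)$. If the asserted inequality fails, then
$$\zeta:=q^{2n+2}\ge\mathrm e^{-2\varepsilon(n+1)}>\varepsilon+\Delta .$$

Let $\beta=\sqrt{2\varepsilon+\varepsilon^2}$, and define in $\ell^2$
$$z=(\beta q^j)_{j\ge1},\qquad Wy=(\beta,y_1,y_2,\dots),\qquad D=\{y:y\ge0,\ \langle y,z\rangle\le1\}.$$
Direct calculation gives $\|z\|=1$ and
$$\|Wy\|^2=\|y\|^2+\beta^2,\qquad\langle Wy-y,z\rangle=\varepsilon+(1-q)(1-\langle y,z\rangle).\tag{3.17}$$
Truncation preserves $D$, so the metric projection $P_D$ maps $E_k$ into itself. Hence $WP_D$ is nonexpansive and maps $E_k$ into $E_{k+1}$.

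We claim that
$$\|\xi-WP_D\xi\|\le\varepsilon\quad\Longrightarrow\quad\langle\xi,z\rangle\ge1.\tag{3.18}$$
Let $y=P_D\xi$. If $\langle y,z\rangle<1$, then $y$ is the projection of $\xi$ onto the positive cone. So $y\ge\xi$, and (3.17) gives $\langle Wy-\xi,z\rangle>\varepsilon$, which is impossible. Hence $\langle y,z\rangle=1$ and $\langle Wy,z\rangle=1+\varepsilon$. This proves (3.18).

Let $s=1+\varepsilon/2$ and $p=s\sum_{j\le n+1}z_je_j$. Since $\zeta>\varepsilon$,
$$\langle p,z\rangle\le\|p\|^2=s^2(1-\zeta)\le1,$$
so $p\in D\setminus E_n$. For $\xi\in E_n$ and $y=P_D\xi$ we have $Wy-y\in E_{n+1}$. By (3.17),
$$\|Wy-p\|^2-\|y-p\|^2=\beta^2-2s\langle Wy-y,z\rangle\le\beta^2-2s\varepsilon=0 .$$
Thus $\|WP_D\xi-p\|\le\|\xi-p\|$. By Lemma 2.4, there is a nonexpansive $V:\ell^2\to\ell^2$ that equals $WP_D$ on $E_n$ and fixes $p$.

Take $U$ from Lemma 2.6 and put $T=UVU^*$. This mapping fixes $Up$, so the problem belongs to $\mathcal P$. The output $x$ satisfies $\xi:=U^*x\in E_n$ and $\|\xi-V\xi\|\le\|x-Tx\|\le\varepsilon$. By (3.18),
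$$G(x)\ge\langle Up,x-Up\rangle\ge s-s^2(1-\zeta)=s(s\zeta-\varepsilon/2)>\Delta,$$
a contradiction.

(ii) Take $T=I$. For $0<r\le R$ put
$$K=\Big(\frac L{8\eta r^{1-\nu}}\Big)^{2/(1+\nu)}\ge1,\qquad q=\frac K{K+1},$$
and choose $d>n$ with $q^{2d}\le q^{2n}/2$. For $\beta>0$, let $\Sigma=\{w\in E_d:w\ge0,\ \sum_jw_j=\beta\}$. Define $J:E_d\to E_d$ by $(Jw)_j=w_1+\dots+w_j$. Then $\langle Jw,w\rangle\ge\|w\|^2/2$. By Lemma 2.2 in $E_d$, each $\xi\in\ell^2$ determines a unique $w=V\xi\in\Sigma$ with
$$\langle\xi+Jw,w'-w\rangle\ge0,\quad\forall w'\in\Sigma.\tag{3.19}$$
Equivalently, $w$ is supported on the indices $j\le d$ that minimize $\xi_j+(Jw)_j$. If $\xi\in E_k$ and $w_j>0$ for some $j\ge k+2$, the index $j-1$ would give a smaller value. Hence $V(E_k)\subset E_{k+1}$.

Adding two instances of (3.19) gives $-\langle V\xi-V\xi',\xi-\xi'\rangle\ge\|V\xi-V\xi'\|^2/2$. Thus $-V$ is monotone and
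$$\|V\xi-V\xi'\|\le2\min\{\|\xi-\xi'\|,\beta\}\le2\beta^{1-\nu}\|\xi-\xi'\|^\nu.\tag{3.20}$$

Let $w^*\in\Sigma$ have coordinates proportional to $q^j$, $j\le d$. Then $Kw_j^*+(Jw^*)_j$ does not depend on $j$, so $V(Kw^*)=w^*$. Choose $\beta$ so that $\|Kw^*\|=r$. Since
$$\|w^*\|^2\ge\beta^2\frac{1-q}{1+q}=\frac{\beta^2}{2K+1},$$
we have $\beta\le2r/\sqrt K$.

Take $U$ from Lemma 2.6 and put $F=\eta(I-KUVU^*)$. An evaluation of $F$ is equivalent to one of $UVU^*$. The operator $F$ is $\eta$-strongly monotone, vanishes at $x^*=KUw^*$, and has $\Omega=\{x^*\}$. By (3.20), its Hölder constant on $B(x^*,10R)$ is at most
$$\eta(20R)^{1-\nu}+4\eta K^{(1+\nu)/2}r^{1-\nu}\le L .$$
So the problem belongs to $\mathcal P$.

The output satisfies $U^*x\in E_n$, and therefore $\|x-x^*\|^2\ge r^2q^{2n}/2$. Testing the gap at $(x+x^*)/2$ gives
$$\frac{\delta^2}{4\eta}\ge G(x)\ge\frac\eta4\|x-x^*\|^2\ge\frac{\eta r^2}8\,\mathrm e^{-2n/K}.$$
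Hence $n\ge\frac K2\ln\frac{\eta^2r^2}{2\delta^2}$. For small $\delta$, the choices $r=R$ when $\nu=1$ and $r=4\delta/\eta$ when $\nu<1$ prove (ii). □

**Remark 3.9.** Let $\varepsilon\le\delta^2$ and $\delta\to0$. The bound in Theorem 3.8(i) is then $(1-o(1))\frac M{\eta\varepsilon}\ln\frac1\delta$, and the term $2N_F$ in Theorem 3.6 is of smaller order. So, under the hypotheses of Theorem 3.8, Algorithm 3.3 is within a factor $1+60\theta+o(1)$ of the optimal count for $T$ and has the optimal order for $F$ in the same run. In particular, the logarithm in the rate of Corollary 3.7 cannot be removed uniformly over $\mathcal P$.

We do not claim a sharp constant for $\varepsilon\gg\delta^2$, an optimal dependence of $C$ on $\theta$, or a rate for $\|\hat x_n-x^*\|$.
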